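# Futures Trading with Small Transaction Costs: A Short Proof of the Asymptotic Expansion

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transaction costs, optimal consumption and investment, free boundary, asymptotic analysis

**Mathematics Subject Classification (2020):** 91G10, 93E20, 60H30

## Abstract

An agent with power or logarithmic utility consumes and trades futures whose price is an arithmetic Brownian motion with positive drift, paying a proportional transaction cost $\lambda$. The interest rate is positive, and the problem with $\lambda=0$ has finite value. Under an assumption on the no-trade interval, Janeček and Shreve determined the loss in value up to $O(\lambda^{5/6})$ and the endpoints of that interval up to $O(\lambda^{5/12})$ as $\lambda\downarrow0$. A short, self-contained proof of their theorem is given here. When the free boundary problem is written for certainty-equivalent wealth and rescaled, it becomes a regular perturbation of the equation $h''=\xi^2-1$. The implicit function theorem then solves it exactly for small $\lambda$, and Itô's formula identifies the solution with the value function. The assumption on the no-trade interval is not needed. The errors improve to $O(\lambda^{4/3})$ for the value at the Merton ratio and $O(\lambda^{2/3})$ for the endpoints.

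## 1 Introduction

Suppose a futures price evolves as
$$F(t)=F(0)+\alpha t+\sigma W(t), \tag{1.1}$$
where $W$ is a standard Brownian motion, $\alpha>0$ and $\sigma>0$. An agent keeps her wealth in a money market account with interest rate $r>0$, consumes from this account, and pays $\lambda>0$ for each futures contract she buys or sells. She discounts at rate $\beta>0$ and has relative risk aversion $p>0$, so her utility function is
$$U_p(C)=\frac{C^{1-p}}{1-p}\quad\text{if }p\ne1,\qquad U_1(C)=\log C .$$
If she starts with wealth $x$ and $y$ contracts, her value is
$$v(x,y)\triangleq\sup\,\mathbb E\int_0^\infty e^{-\beta t}U_p(C(t))\,dt, \tag{1.2}$$
the supremum being over policies that keep her solvent. Throughout the paper we assume
$$A\triangleq\frac{\beta-r(1-p)}{p}-\frac{\alpha^2(1-p)}{2\sigma^2p^2}>0. \tag{1.3}$$

Under (1.3), the problem with $\lambda=0$ has a finite value $v_0(x)$. Merton's rule [13] for that problem holds the ratio of contracts to wealth at $\bar\theta\triangleq\alpha/(p\sigma^2)$. For $\lambda>0$ the ratio is instead allowed to move in a no-trade interval $[z_1^*,z_2^*]$. Set
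$$w=w(\lambda)\triangleq\Big(\frac{3\lambda\bar\theta}{2p}\Big)^{1/3}. \tag{1.4}$$
The main theorem of Janeček and Shreve [11, Theorem 4.8] is
$$v(1,\bar\theta)=v_0(1)-\frac{\sigma^2\bar\theta^{8/3}}{A^{1+p}}\Big(\frac{9p}{32}\Big)^{1/3}\lambda^{2/3}+O(\lambda^{5/6}), \tag{1.5}$$
$$z_1^*=\bar\theta(1-w)+O(\lambda^{5/12}),\qquad z_2^*=\bar\theta(1+w)+O(\lambda^{5/12}). \tag{1.6}$$
(Equation (4.26) of [11] is printed with $z_i^*$ in place of its relative distance from $\bar\theta$. Section 5.5 there shows that (1.6) is meant.)

Their proof develops an idea of Rogers [14] and estimates separately the loss from trading and the loss from holding the wrong position. It assumes that the no-trade interval contains $\bar\theta$ and shrinks to it as $\lambda\downarrow0$ [11, Assumption 4.1]. It also uses smoothness of $v$, adapted without details from Shreve and Soner [15]. In this paper we prove (1.5) and (1.6) directly from (1.2), without that assumption and with errors $O(\lambda^{4/3})$ and $O(\lambda^{2/3})$ (Theorem 4.3). The separate loss estimates of [11], which apply also to non-optimal intervals, are neither used nor reproved.

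Most earlier work concerns a stock following geometric Brownian motion, a problem posed by Magill and Constantinides [12]. Davis and Norman [4] treated it by constructing a smooth solution of the free boundary problem and then verifying optimality, and we follow that plan. The scaling we use, and the quartic polynomial it produces, come from the formal analysis of Whalley and Wilmott [18]. Janeček and Shreve [10] and Soner and Touzi [16] justified such expansions of the value by viscosity methods, as did Bichuch and Shreve [1] for two futures.

Closest to this paper are the expansions of exact solutions in the stock model. For logarithmic utility, Gerhold, Muhle-Karbe and Schachermayer [6] construct a shadow price for small costs by the implicit function theorem. For power utility, Choi [2] proves analyticity in $\lambda^{1/3}$, starting from the existence and verification theory of Choi, Sîrbu and Žitković [3]. Hobson, Tse and Zhu [9] simplify the latter theory by a chain of substitutions leading to a first-order equation with an integral constraint. In [2] and [6] the two free boundaries coalesce at $\lambda=0$. The authors therefore divide out a trivial root, compute Taylor coefficients to find a zero of order three, and invert a second time after taking a cube root. Guasoni and Mayerhofer [7] rescale the boundaries before applying the implicit function theorem, in a long-run problem whose differential equation can be solved explicitly.

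Two choices shorten the argument here. First, the unknown is certainty-equivalent wealth. This is linear wherever the agent trades, and it satisfies one equation for all $p>0$. Second, the differential equation itself is rescaled before it is solved. The free boundaries then stay apart at $\lambda=0$, where they are the two critical points of $\xi^3/3-\xi$, and the loss in value is one of the unknowns. Existence and both expansions follow from a single application of the implicit function theorem. No dynamic programming principle, viscosity theory, shadow market or local time estimate is required.

## 2 The model

We work on a filtered probability space that satisfies the usual conditions and carries the Brownian motion $W$. A *policy* is a triple $(L,M,C)$. The cumulative purchases $L$ and sales $M$ are adapted, nondecreasing and right-continuous, with $L(0-)=M(0-)=0$. The consumption rate $C\ge0$ is progressively measurable and locally integrable. Wealth $X$ and position $Y$ start from $(X(0-),Y(0-))=(x,y)$ and obey
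$$dY=dL-dM,\qquad dX=(rX+\alpha Y-C)\,dt+\sigma Y\,dW-\lambda(dL+dM). \tag{2.1}$$

The *solvency region* is the open convex cone $\mathcal S\triangleq\{(x,y):x>\lambda|y|\}$. For $(x,y)\in\mathcal S$, a policy is *admissible* if $X(t)\ge\lambda|Y(t)|$ for all $t\geq 0$. The supremum in (1.2) is over admissible policies, with $U_p(0)=-\infty$ when $p\ge1$. Inequality (5.7) below shows that the expectation in (1.2) is always well defined in $[-\infty,\infty)$.

We write $\theta=y/x$, so that $\theta$ ranges over $(-1/\lambda,1/\lambda)$ on $\mathcal S$. The parameters $\alpha,\sigma,r,\beta,p$ are fixed, and the constants in $O(\cdot)$ terms may depend on them.

## 3 The Hamilton-Jacobi-Bellman equation

### 3.1 Zero transaction cost

For $u>0$, let $\widetilde U_p(u)\triangleq\max_{C>0}\{U_p(C)-Cu\}$. The maximum is attained at $C=u^{-1/p}$, and $\widetilde U_p'(u)=-u^{-1/p}$. Merton's value function is
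$$v_0(z)=\begin{cases}\dfrac{A^{-p}z^{1-p}}{1-p}&\text{if }p\ne1,\\[2mm] \dfrac1\beta\log\beta z+\dfrac{r-\beta}{\beta^2}+\dfrac{\alpha^2}{2\beta^2\sigma^2}&\text{if }p=1.\end{cases}$$
We use only the following two identities. Both follow by substitution from (1.3), which gives $A=\beta$ when $p=1$:
$$v_0'(z)=(Az)^{-p},\qquad \beta v_0(z)=\big(r+\tfrac12p\sigma^2\bar\theta^2\big)zv_0'(z)+\widetilde U_p(v_0'(z)). \tag{3.1}$$

### 3.2 Positive transaction cost

For $V\in C^2(\mathcal S)$ with $V_x>0$, define
$$\mathcal LV\triangleq\beta V-(rx+\alpha y)V_x-\tfrac12\sigma^2y^2V_{xx}-\widetilde U_p(V_x).$$
The Hamilton-Jacobi-Bellman (HJB) equation is
$$\min\{\mathcal LV,\ \lambda V_x-V_y,\ \lambda V_x+V_y\}=0. \tag{3.2}$$
As in [11, (3.5)–(3.7)], the *no-trade boundaries* are numbers $z_1^*<z_2^*$ in $(-1/\lambda,1/\lambda)$ for which
$$\begin{aligned}\mathcal Lv&=0&&\text{if }z_1^*\le\theta\le z_2^*,\\ v_y&=\lambda v_x&&\text{if }\theta\le z_1^*,\\ v_y&=-\lambda v_x&&\text{if }\theta\ge z_2^*.\end{aligned} \tag{3.3}$$
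We do not assume that $v$ is smooth or that such numbers exist. Both facts will be proved for small $\lambda$.

### 3.3 Homothetic solutions

We look for a solution of (3.2) of the form
$$V(x,y)=v_0(Z),\qquad Z\triangleq x\,g(y/x). \tag{3.4}$$
Thus $Z$ is the wealth that would give the same utility in the absence of transaction costs. With $g$ we associate three functions of $\theta$:
$$k\triangleq g-\theta g',\qquad s\triangleq\frac{g'}{k},\qquad q\triangleq\frac{\theta k}{g}.$$
Suppose that $g$ is $C^2$ and that $g$ and $k$ are positive. Since $Z_x=k$, $Z_y=g'$ and $k'=-\theta g''$, we have
$$V_x=k\,v_0'(Z),\qquad V_y=sV_x,\qquad Z=k(x+sy),\qquad q=\frac{\theta}{1+s\theta},\qquad s'=\frac{gg''}{k^2}. \tag{3.5}$$
So $s$ is the marginal value of a contract in units of cash, and $q$ is the ratio of position to wealth when contracts are valued at $s$. The variable $q$ and the quadratic in (3.7) below have counterparts in [9].

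**Lemma 3.1** *If $g$ is $C^2$ and $g$ and $k$ are positive, then*
$$\mathcal LV=Zv_0'(Z)\Big[B-\frac{\sigma^2\theta^4g''}{2g}\Big], \tag{3.6}$$
*where*
$$B=B(\theta,g,g')\triangleq\tfrac12p\sigma^2(q-\bar\theta)^2+rsq+A\int_1^ku^{-1/p}\,du. \tag{3.7}$$

PROOF: Write $v_0'$ for $v_0'(Z)$. The first identity in (3.1) gives
$$\widetilde U_p(v_0')-\widetilde U_p(kv_0')=\int_1^k v_0'\cdot(uv_0')^{-1/p}\,du=Zv_0'\,A\int_1^ku^{-1/p}\,du.$$
We combine this with the second identity in (3.1) and with the relations $k/g=1-sq$, $\alpha=p\sigma^2\bar\theta$, $Z_{xx}=\theta^2g''/x$ and $v_0''=-pv_0'/Z$. The result is
$$\begin{aligned}
\beta V-\widetilde U_p(V_x)&=Zv_0'\Big[r+\tfrac12p\sigma^2\bar\theta^2+A\int_1^ku^{-1/p}\,du\Big],\\
(rx+\alpha y)V_x&=Zv_0'\big[r-rsq+p\sigma^2\bar\theta q\big],\\
\tfrac12\sigma^2y^2V_{xx}&=Zv_0'\Big[\frac{\sigma^2\theta^4g''}{2g}-\tfrac12p\sigma^2q^2\Big].
\end{aligned}$$
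Subtract the last two lines from the first. $\diamond$

## 4 Main results

In all three theorems, $\alpha,\sigma,r,\beta,p$ are positive, (1.3) holds, and $w$ is given by (1.4). We set
$$\kappa\triangleq\frac{p\sigma^2\bar\theta^2}{2A}.$$
The proofs are in Section 5.

**Theorem 4.1 (Smooth solution)** *For sufficiently small $\lambda>0$, there are numbers $0<z_1<\bar\theta<z_2<1/\lambda$ and a positive $C^2$ function $g$ on $(-1/\lambda,1/\lambda)$, with $\frac12\le k\le2$, such that the function $V$ of (3.4) satisfies*
$$\begin{aligned}
\mathcal LV&=0,& |V_y|&<\lambda V_x&&\text{if }z_1<\theta<z_2,\\
\mathcal LV&>0,& V_y&=\lambda V_x&&\text{if }\theta<z_1,\\
\mathcal LV&>0,& V_y&=-\lambda V_x&&\text{if }\theta>z_2.
\end{aligned} \tag{4.1}$$
*Furthermore,*
$$z_1=\bar\theta(1-w)+O(w^2),\quad z_2=\bar\theta(1+w)+O(w^2),\quad g(\bar\theta)=1-\kappa w^2+O(w^4). \tag{4.2}$$

**Theorem 4.2 (Verification)** *For $\lambda$ and $V$ as in Theorem 4.1, we have $v=V$ on $\mathcal S$. It is optimal to consume at rate $V_x(X,Y)^{-1/p}$ and to make the minimal trades that keep $Y/X$ in $[z_1,z_2]$.*

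**Theorem 4.3 (Value function and no-trade boundaries)** *For sufficiently small $\lambda>0$, the value function is a $C^2$ solution of (3.2) on $\mathcal S$, and exactly one pair $z_1^*<z_2^*$ satisfies (3.3). As $\lambda\downarrow0$,*
$$v(1,\bar\theta)=v_0(1)-\frac{\sigma^2\bar\theta^{8/3}}{A^{1+p}}\Big(\frac{9p}{32}\Big)^{1/3}\lambda^{2/3}+O(\lambda^{4/3}), \tag{4.3}$$
$$z_1^*=\bar\theta(1-w)+O(\lambda^{2/3}),\qquad z_2^*=\bar\theta(1+w)+O(\lambda^{2/3}). \tag{4.4}$$

**Remark 4.4** Assumption 4.1 of [11] is a consequence of (4.4). Since $|g'|=|s|k\le2\lambda$, formula (4.3) also holds for $v(1,y)$ with error $O(\lambda)$, uniformly for $y$ in a bounded set. Other levels of wealth are covered by (3.4).

## 5 Proofs

Besides Itô's formula, we use three classical facts. The first two are in [5, Chapter X] and the third is in [17].

(a) Suppose the right-hand side of an ordinary differential equation is real analytic, on an open set, in the independent variable, the unknowns and some parameters. Suppose that for one choice of parameters and initial data the solution exists on a compact interval. Then it exists there for all nearby choices, and it is jointly analytic in the independent variable, the parameters and the initial data.

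(b) Suppose $G(w,\zeta)\in\mathbb R^n$ is analytic near $(0,\zeta_0)\in\mathbb R\times\mathbb R^n$, with $G(0,\zeta_0)=0$ and $\partial_\zeta G(0,\zeta_0)$ invertible. Then the zeros of $G$ near $(0,\zeta_0)$ form the graph of an analytic function $\zeta(w)$.

(c) Suppose $\mu$ and $\nu$ are Lipschitz on $[z_1,z_2]$. For each initial value in this interval, the equation $d\theta=\mu(\theta)\,dt+\nu(\theta)\,dW+d\ell-dm$ has a unique continuous adapted solution $(\theta,\ell,m)$ with the following properties: $\theta$ stays in $[z_1,z_2]$, and $\ell$ and $m$ are nondecreasing, start at zero, and grow only when $\theta=z_1$ and $\theta=z_2$, respectively.

### 5.1 Proof of Theorem 4.1

Guided by (3.5) and (3.6), we first solve the free boundary problem
$$\tfrac12\sigma^2\theta^4g''=gB\ \text{ on }[z_1,z_2],\qquad g''(z_1)=g''(z_2)=0,\qquad s(z_1)=\lambda,\quad s(z_2)=-\lambda. \tag{5.1}$$

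*Step 1: Rescaling.* We introduce a variable $\xi$, an unknown constant $a$ and an unknown function $h$ with $h(0)=0$ by
$$\theta=\bar\theta(1+w\xi),\qquad g=1-\kappa aw^2+pw^4h(\xi). \tag{5.2}$$
Primes on $h$ denote derivatives in $\xi$. Then
$$g'=\frac{pw^3}{\bar\theta}\,h'=\tfrac32\lambda h',\qquad g''=\frac{pw^2}{\bar\theta^2}\,h''.$$
With $z_i=\bar\theta(1+w\xi_i)$, problem (5.1) becomes
$$h''=H(w,a,\xi,h,h')\triangleq\frac{g}{(1+w\xi)^4}\cdot\frac{B}{\frac12p\sigma^2\bar\theta^2w^2}, \tag{5.3}$$
$$h''(\xi_1)=0,\qquad h''(\xi_2)=0,\qquad \big(h'-\tfrac23k\big)\big|_{\xi=\xi_1}=0,\qquad \big(h'+\tfrac23k\big)\big|_{\xi=\xi_2}=0. \tag{5.4}$$

Regard $w,a,\xi,h,h'$ for the moment as independent real variables, with $w$ of either sign. They determine $\theta$ and $g$ by (5.2), and $g'=pw^3h'/\bar\theta$. The function $B$ is analytic on the open set where $\theta$, $g$ and $k$ are positive, and this set contains the hyperplane $w=0$. Locally uniformly in the other four variables,
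$$k=1-\kappa aw^2+O(w^3),\qquad s=O(w^3),\qquad q-\bar\theta=\bar\theta w\xi+O(w^3).$$
Since $A\kappa=\frac12p\sigma^2\bar\theta^2$, formula (3.7) gives
$$B=\tfrac12p\sigma^2\bar\theta^2w^2(\xi^2-a)+O(w^3).$$
Hence $B/w^2$, and with it $H$, extends analytically across $w=0$, and
$$H(0,a,\xi,h,h')=\xi^2-a.$$

*Step 2: Solving the rescaled problem.* Solve (5.3) with initial data $h(0)=0$ and $h'(0)=b$. At $w=0$ the solution is a polynomial, with
$$h'(\xi)=b-a\xi+\tfrac13\xi^3,\qquad k=1.$$
By (a), for $(w,a,b)$ near $(0,1,0)$ the solution exists on $[-2,2]$ and is analytic in $(\xi,w,a,b)$. Thus (5.4) is a system of four analytic equations for $(\xi_1,\xi_2,a,b)$, with parameter $w$. At $w=0$ it reads
$$\xi_1^2-a=0,\quad \xi_2^2-a=0,\quad b-a\xi_1+\tfrac13\xi_1^3-\tfrac23=0,\quad b-a\xi_2+\tfrac13\xi_2^3+\tfrac23=0.$$
The point $(\xi_1,\xi_2,a,b)=(-1,1,1,0)$ is a solution, and the Jacobian determinant there is
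$$\det\begin{bmatrix}-2&0&-1&0\\0&2&-1&0\\0&0&1&1\\0&0&-1&1\end{bmatrix}=-8.$$
By (b), for small $|w|$ the system has a locally unique solution, analytic in $w$. This solves (5.1) for small $\lambda>0$. Since $\xi_1=-1+O(w)$ and $\xi_2=1+O(w)$, the first two relations in (4.2) hold.

The quantities $\theta$, $g$, $g'$ and $w^2$ are unchanged when $(w,\xi,h')$ is replaced by $(-w,-\xi,-h')$, and therefore so are $H$ and $k$. It follows that if $(\xi_1,\xi_2,a,b)$ solves the system for $w$, then $(-\xi_2,-\xi_1,a,-b)$ solves it for $-w$, with $h(-\xi)$ in place of $h(\xi)$. By local uniqueness, $a$ is an even function of $w$. Hence $a=1+O(w^2)$, and
$$g(\bar\theta)=1-\kappa aw^2=1-\kappa w^2+O(w^4).$$
This completes the proof of (4.2).

*Step 3: The inequalities.* On $[z_1,z_2]$, both $g$ and $k$ equal $1+O(w^2)$, and $\mathcal LV=0$ by (3.6). At $w=0$ we have $h''''\equiv2$, so for small $w$ the function $h''$ is strictly convex on $[-2,2]$. It vanishes at $\xi_1$ and $\xi_2$ and is therefore negative between them. By (3.5), $s$ decreases strictly from $\lambda$ to $-\lambda$ on $[z_1,z_2]$. This proves the first line of (4.1).

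Extend $g$ from $[z_1,z_2]$ to $(-1/\lambda,1/\lambda)$ by its tangent lines at $z_1$ and $z_2$. The extension is $C^2$ because $g''(z_i)=0$. On each of the two new intervals $k$ and $s$ are constant, with $s=\lambda$ on the left and $s=-\lambda$ on the right. In particular $\frac12\le k\le2$, $g=k(1+s\theta)>0$, and $V_y=\pm\lambda V_x$ as required.

On these intervals $g''=0$, so by (3.6) it remains to show that $B>0$. By (3.7), $B$ is there a convex quadratic in $q$, and $q=\theta/(1+s\theta)$ is strictly increasing in $\theta$. At $\theta=z_i$ we have $B=0$ by (5.1), and
$$\frac{\partial B}{\partial q}=p\sigma^2(q-\bar\theta)+rs=(-1)^ip\sigma^2\bar\theta w+O(w^2).$$
For small $w>0$ this slope is negative at $z_1$ and positive at $z_2$. Hence $B>0$ for $\theta<z_1$ and for $\theta>z_2$. $\diamond$

### 5.2 Proof of Theorem 4.2

By continuity, each equality in (4.1) holds also at the endpoints $z_i$ of its interval. In particular, $\mathcal LV\ge0$ and $|V_y|\le\lambda V_x$ throughout $\mathcal S$.

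*Step 1: $v\le V$.* To stay away from $\partial\mathcal S$, we use a perturbation of the kind found in [4] and [8]. Let $(L,M,C)$ be admissible at $(x,y)\in\mathcal S$, and let $\eta>0$. Give the agent additional cash $\eta$ and let her consume the interest on it. Then $(X+\eta,Y)$ satisfies (2.1) with consumption $C+r\eta$, and it stays in the closed convex subset $\{x\ge\eta+\lambda|y|\}$ of $\mathcal S$. On this subset $Z=k(x+sy)\ge\eta/2$, so $V\ge v_0(\eta/2)$.

Apply Itô's formula to $e^{-\beta t}V(X+\eta,Y)$. The coefficient of $e^{-\beta t}\,dt$ is
$$-\mathcal LV-\widetilde U_p(V_x)-(C+r\eta)V_x\le-\mathcal LV-U_p(C+r\eta). \tag{5.5}$$
The continuous parts of $L$ and $M$ contribute
$$-e^{-\beta t}\big[(\lambda V_x-V_y)\,dL^c+(\lambda V_x+V_y)\,dM^c\big]\le0.$$
Jumps, including one at time zero, also contribute nonpositive terms, because $V$ is nonincreasing in the directions $(-\lambda,1)$ and $(-\lambda,-1)$. Therefore
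$$\begin{aligned}e^{-\beta T}V(X(T)+\eta,Y(T))&+\int_0^Te^{-\beta t}\big[U_p(C+r\eta)+\mathcal LV\big]\,dt\\ &\le V(x+\eta,y)+\int_0^Te^{-\beta t}\sigma YV_x\,dW,\end{aligned} \tag{5.6}$$
where $\mathcal LV$ and $V_x$ are evaluated at $(X+\eta,Y)$.

The expression in square brackets is at least $U_p(r\eta)>-\infty$, so the left-hand side of (5.6) is bounded below by a constant. The stochastic integral is then a local martingale bounded below, and hence a supermartingale. We bound the first term below by $e^{-\beta T}v_0(\eta/2)$, take expectations, and let $T\to\infty$ using Fatou's lemma. This gives
$$\mathbb E\int_0^\infty e^{-\beta t}\big[U_p(C+r\eta)+\mathcal LV(X+\eta,Y)\big]\,dt\le V(x+\eta,y). \tag{5.7}$$
Since $U_p(C)\le U_p(C+r\eta)$ and $\mathcal LV\ge0$, we obtain $v(x,y)\le V(x+\eta,y)$. Now let $\eta\downarrow0$.

*Step 2: $v\ge V$.* If $y/x<z_1$, buy $(z_1x-y)/(1+\lambda z_1)$ contracts at time zero. If $y/x>z_2$, sell $(y-z_2x)/(1-\lambda z_2)$ contracts. Such a trade stays in $\mathcal S$, brings the ratio to the nearer endpoint, and by (4.1) leaves $V$ unchanged. We may therefore assume $y/x\in[z_1,z_2]$.

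By (3.1) and (3.5), $V_x^{-1/p}=AZk^{-1/p}=x\,c(\theta)$, where $c\triangleq Agk^{-1/p}$ is $C^1$. Use (c) to solve
$$d\theta=\theta\big(c(\theta)-r-\alpha\theta+\sigma^2\theta^2\big)\,dt-\sigma\theta^2\,dW+(1+\lambda z_1)\,d\ell-(1-\lambda z_2)\,dm$$
in $[z_1,z_2]$ with $\theta(0)=y/x$. The positive constants in front of $d\ell$ and $dm$ only normalize these processes. Let $X>0$ solve the linear equation
$$dX=X\big[(r+\alpha\theta-c(\theta))\,dt+\sigma\theta\,dW-\lambda(d\ell+dm)\big],\qquad X(0)=x,$$
and set $Y=\theta X$. The product rule gives $dY=X(d\ell-dm)$. Thus $dL=X\,d\ell$, $dM=X\,dm$ and $C=c(\theta)X$ define an admissible policy, the one described in the theorem.

Under this policy $(X,Y)$ is continuous and stays in $\mathcal S$, so the computation in Step 1 applies with $\eta=0$. Here $\mathcal LV=0$, (5.5) is an equality, and the trading terms vanish. Writing $V(t)=V(X(t),Y(t))$, we obtain
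$$d\big(e^{-\beta t}V(t)\big)=e^{-\beta t}\big[-U_p(C)\,dt+\sigma qZv_0'(Z)\,dW\big]. \tag{5.8}$$
Note that $q$ is bounded on $[z_1,z_2]$ and that $\frac12\le k\le2$.

If $p\ne1$, then $Zv_0'(Z)=(1-p)V$ and $U_p(C)=Ak^{1-1/p}V$. Equation (5.8) is linear, and
$$e^{-\beta t}V(t)=V(0)\exp\Big\{-\int_0^tAk^{1-1/p}\,du\Big\}\,\mathcal E(t),$$
where $\mathcal E$ is the stochastic exponential of $(1-p)\sigma\int q\,dW$. This is a positive martingale with mean one, square-integrable on bounded time intervals.

If $p=1$, then $Zv_0'(Z)=1/\beta$, and $\beta V-U_1(C)$ equals $\log k$ plus a constant. By (5.8), $V(t)$ has bounded drift and volatility, so $\mathbb E|V(t)|$ and $\mathbb E|U_1(C(t))|$ grow at most linearly in $t$.

In both cases the stochastic integral in (5.8) is a martingale, and both $e^{-\beta t}\mathbb E|V(t)|$ and $e^{-\beta t}\mathbb E|U_p(C(t))|$ decay exponentially. We integrate (5.8) over $[0,T]$, take expectations and let $T\to\infty$ to conclude that
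$$V(x,y)=\mathbb E\int_0^\infty e^{-\beta t}U_p(C(t))\,dt\le v(x,y).\qquad\diamond$$

### 5.3 Proof of Theorem 4.3

By Theorems 4.1 and 4.2, $v=V$ is a $C^2$ solution of (3.2), and the pair $z_1,z_2$ satisfies (3.3). The strict inequalities in (4.1) exclude any other pair. Indeed, the first line of (3.3) forces $[z_1^*,z_2^*]\subset[z_1,z_2]$, and the other two lines force $z_1^*\le z_1$ and $z_2^*\ge z_2$. Hence (4.4) follows from (4.2).

Finally, (4.2) and $v_0'(1)=A^{-p}$ give
$$v(1,\bar\theta)=v_0\big(1-\kappa w^2+O(w^4)\big)=v_0(1)-\frac{p\sigma^2\bar\theta^2}{2A^{1+p}}\Big(\frac{3\lambda\bar\theta}{2p}\Big)^{2/3}+O(\lambda^{4/3}).$$
Because $\frac p2\big(\frac3{2p}\big)^{2/3}=\big(\frac{9p}{32}\big)^{1/3}$, this is (4.3). $\diamond$

**Remark 5.1** Section 3.1 of [11] also describes $z_1^*$ and $z_2^*$ through the optimal policy. For small $\lambda$ this description gives the same numbers. Suppose that minimal trading to keep $Y/X$ in a closed interval $I$, together with some consumption rule, is optimal from every initial position. By (4.1), an initial purchase from a ratio above $z_1$ strictly lowers $v$, as does an initial sale from a ratio below $z_2$. Hence $I\supset[z_1,z_2]$.

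On the other hand, for an optimal policy (5.7) gives
$$\mathbb E\int_0^\infty e^{-\beta t}\mathcal LV(X+\eta,Y)\,dt\le V(x+\eta,y)-V(x,y),$$
and the right-hand side tends to zero with $\eta$. By Fatou's lemma, $(X,Y)$ almost surely spends zero time in the open subset of $\mathcal S$ where $\mathcal LV>0$. An initial ratio in $I\setminus[z_1,z_2]$ would contradict this, by right-continuity of the paths. Therefore $I=[z_1,z_2]$.

## References

[1] BICHUCH, M. and SHREVE, S., Utility maximization trading two futures with transaction costs, *SIAM J. Financial Math.* **4**, 26–85 (2013).

[2] CHOI, J.H., Asymptotic analysis for Merton's problem with transaction costs in power utility case, *Stochastics* **86**, 803–816 (2014); arXiv:1309.3721.

[3] CHOI, J.H., SÎRBU, M. and ŽITKOVIĆ, G., Shadow prices and well-posedness in the problem of optimal investment and consumption with transaction costs, *SIAM J. Control Optim.* **51**, 4414–4449 (2013); arXiv:1204.0305.

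[4] DAVIS, M.H.A. and NORMAN, A., Portfolio selection with transaction costs, *Math. Oper. Res.* **15**, 676–713 (1990).

[5] DIEUDONNÉ, J., *Foundations of Modern Analysis*, Academic Press, 1969.

[6] GERHOLD, S., MUHLE-KARBE, J. and SCHACHERMAYER, W., Asymptotics and duality for the Davis and Norman problem, *Stochastics* **84**, 625–641 (2012); arXiv:1010.0627.

[7] GUASONI, P. and MAYERHOFER, E., The limits of leverage, *Math. Finance* **29**, 249–284 (2019); arXiv:1506.02802.

[8] HERDEGEN, M., HOBSON, D. and JEROME, J., An elementary approach to the Merton problem, *Math. Finance* **31**, 1218–1239 (2021).

[9] HOBSON, D., TSE, A.S.L. and ZHU, Y., Optimal consumption and investment under transaction costs, *Math. Finance* **29**, 483–506 (2019); arXiv:1612.00720.

[10] JANEČEK, K. and SHREVE, S., Asymptotic analysis for optimal investment and consumption with transaction costs, *Finance Stochast.* **8**, 181–206 (2004).

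[11] JANEČEK, K. and SHREVE, S., Futures trading with transaction costs, *Illinois J. Math.* **54**, 1239–1284 (2010). Statements and numbering are quoted from the preprint of November 27, 2007.

[12] MAGILL, M.J.P. and CONSTANTINIDES, G.M., Portfolio selection with transactions costs, *J. Econ. Theory* **13**, 245–263 (1976).

[13] MERTON, R., Optimum consumption and portfolio rules in a continuous-time model, *J. Econ. Theory* **3**, 373–413 (1971).

[14] ROGERS, L.C.G., Why is the effect of proportional transaction costs $O(\delta^{2/3})$?, in *Mathematics of Finance*, Contemporary Mathematics **351**, G. Yin and Q. Zhang, eds., AMS, 2004, 303–308.

[15] SHREVE, S. and SONER, H.M., Optimal investment and consumption with transaction costs, *Ann. Applied Probab.* **4**, 609–692 (1994).

[16] SONER, H.M. and TOUZI, N., Homogenization and asymptotics for small transaction costs, *SIAM J. Control Optim.* **51**, 2893–2921 (2013); arXiv:1202.6131.

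[17] TANAKA, H., Stochastic differential equations with reflecting boundary condition in convex regions, *Hiroshima Math. J.* **9**, 163–177 (1979).

[18] WHALLEY, A.E. and WILMOTT, P., An asymptotic analysis of an optimal hedging model for option pricing with transaction costs, *Math. Finance* **7**, 307–324 (1997).
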